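# Sharp Limits on the Classification Speed of Trees of Nearly Tangent Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical mixing linear SVMs grow a tree by fitting a hyperplane to a small piece of the class boundary and attaching it to the leaf that contains this piece. We determine how fast such a tree can be when its splits are tangent to the boundary. Let samples be uniform in a convex body and labeled, without noise, by a region whose closed $C^2$ boundary lies in the interior. With unrestricted splits, a bounded mean number of hyperplanes per sample suffices for every error $\epsilon$. With tangent splits, every such region in the plane requires $\Omega(\epsilon^{-1/4})$ hyperplanes on average, and a pair of discs attains this rate. In each dimension $d\ge3$, every such region requires $\Omega(\log(1/\epsilon))$, and we construct one that attains this rate. A union of $k$ disjoint convex bodies of positive curvature requires $\Omega(\epsilon^{-(d-1)/(2k)})$. The lower bounds hold for every training order. They persist when the splits are tilted by $\rho$ and shifted by $\rho^2$, provided $\rho\le\epsilon^{(d-1)/2}$.

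## 1 Introduction

A kernel SVM pays for every support vector each time it labels a sample, and this cost has prompted many attempts to replace it by a few linear SVMs (LSVMs). Hierarchical mixing linear SVMs (HMLSVMs) [Wang *et al.*, 2015] do so greedily. Each iteration selects a badly classified "host" sample, trains an LSVM near it, and uses that LSVM to split the leaf containing the host. Speed is measured by the mean number of LSVMs that a test sample meets. We ask how small this number could be made by the best possible choice of hosts. Earlier work on the question falls into two groups.

The first group studies trees whose splits need not follow the class boundary. It includes dyadic decision trees [Scott and Nowak, 2006], oblique regression trees [Cattaneo *et al.*, 2022], and quadtrees with a few halfspaces per leaf [Arya *et al.*, 2018]. Such trees can cut across the boundary in order to locate a sample. Local training does not offer these cuts directly.

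The second group studies trees whose splits lie along the objects being represented. These are the auto-partitions of Paterson and Yao [1990], and most results concern their size for polyhedral scenes [Tóth, 2005]. It is folklore that an auto-partition of a convex polygon is a path. Likewise, a tree of tangents to one smooth convex body is a list, and error $\epsilon$ takes about $\epsilon^{-(d-1)/2}$ tangents [Dudley, 1974; Gruber, 1993]. This reasoning stops at convex classes. In general, a hyperplane tangent to one part of the boundary cuts across other parts, so the tree can branch. We know of no earlier bound on how much this helps.

We answer this question for trees of nearly tangent splits, uniform samples, and noiseless classes with a closed $C^2$ boundary. Firstly, in the plane, branching can at best take a square root of the cost. A list for one disc has about $\epsilon^{-1/2}$ tangents, every boundary requires mean depth $\Omega(\epsilon^{-1/4})$, and two discs attain this bound. Secondly, for $d\ge3$ the best bound valid for all boundaries is exactly of order $\log(1/\epsilon)$. Thirdly, a class made of $k$ positively curved convex clusters requires mean depth $\Omega(\epsilon^{-(d-1)/(2k)})$. In all these cases, unrestricted trees have mean depth $O(1)$.

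Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 constructs the matching examples. Section 5 concludes.

## 2 Description of Local Trees

We use the following symbols.

- $\mathcal X\subset\mathbb R^d$, $d\ge2$: a convex body, on which samples are uniformly distributed.
- $K$: the positive class. It is a *region*, meaning the closure of a nonempty open set, contained in the interior of $\mathcal X$ and bounded by a compact $C^2$ hypersurface $\Sigma$. It need not be connected.
- $\nu(b)$ and $T_b$: the outer unit normal and the tangent hyperplane at $b\in\Sigma$.
- $h_v$: the affine function tested at an internal node $v$, with $\|\nabla h_v\|=1$.
- $C_v$: the closed cell of $v$. The root has cell $\mathcal X$. The *inner* and *outer* children of $v$ have cells $C_v\cap\{h_v\le0\}$ and $C_v\cap\{h_v\ge0\}$.
- $|E|$: the volume of $E$.

Constants may depend on $K$ and $\mathcal X$, but never on the tree.

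### 2.1 Training Stage

**Definition 1.** A tree is *$\rho$-local* if every internal node $v$ has an *anchor* $p_v\in C_v$ and a *host* $b_v\in\Sigma$ such that

$$h_v(p_v)=0,\qquad \|p_v-b_v\|\le\rho^2,\qquad \|\nabla h_v-\nu(b_v)\|\le\rho. \tag{1}$$

Thus a $0$-local tree splits each cell by a hyperplane tangent to $\Sigma$ at a point of that cell. The hosts, their order and the leaf labels are arbitrary.

**Remark 1.** *On a neighborhood of radius $r$, a flat fit can follow $\Sigma$ to within $O(r^2)$. Any hyperplane that does so, and meets the leaf within that neighborhood, satisfies (1) with $\rho=O(r)$. Definition 1 models local training in this sense. We do not claim that an LSVM trained on an arbitrary finite sample satisfies it.*

### 2.2 Classification Stage

HMLSVMs mix each new LSVM $f$ with the classifier $f'$ of the parent node. They use $\min\{f,f'\}$ where $f'\ge0$ and $\max\{f,f'\}$ where $f'<0$. In both cases the mixture is nonnegative exactly when $f$ is. So the classifier acts as a hyperplane tree that evaluates one new LSVM per level.

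We write $M$ for the mean depth of the leaf reached by a random sample. This is the cost reported by Wang *et al.* [2015]. The *error* of a tree is its probability of misclassification. All trees have at least one split, so $M\ge1$.

### 2.3 Complexity without Locality

The following standard fact is our baseline.

**Proposition 1.** *For every region and every $\epsilon>0$, some axis-parallel tree has error at most $\epsilon$ and $M=O(1)$.*

*Proof.* Enclose $\mathcal X$ in a cube and subdivide it dyadically. Stop at cubes that miss $\Sigma$, and stop everywhere at generation $J$. The cubes of generation $j$ that meet $\Sigma$ have total volume $O(2^{-j})$. Hence the error is $O(2^{-J})$ and $M\le d\sum_jO(2^{-j})$. □

## 3 Lower Bounds for Local Trees

**Theorem 1.** *For every region $K$ there is $c>0$ with the following property. Let a $\rho$-local tree have error at most $\epsilon$, where $\epsilon>0$, and put $\delta=\epsilon^{(d-1)/2}+\rho$.*

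*(a) In every dimension, $M\ge c\log(1/\delta)$.*

*(b) If $d=2$, then $M\ge c\,\delta^{-1/2}$.*

*(c) If $K$ is a union of $k$ disjoint convex bodies with positive principal curvatures, then $M\ge c\,\delta^{-1/k}$.*

We focus on one small cap of $\Sigma$. We show that many nodes of depth $O(M)$ must serve this cap, and then we count how many can.

### 3.1 Active Nodes

Take a point of $K$ farthest from the origin. The principal curvatures there are positive, and the tangent hyperplane meets $K$ nowhere else. So this point has an open neighborhood $\Sigma_0\subsetneq\Sigma$ such that, for some $c_0>0$,

$$\langle\nu(b),\,y-b\rangle\le-c_0\|y-b\|^2\qquad(b\in\Sigma_0,\ y\in K). \tag{2}$$

For $y$ close to $b$ this follows from the curvature, and for other $y$ from continuity.

Call an internal node *near* if its host is in $\Sigma_0$, and *far* otherwise. By (1) and (2), a near node $v$ satisfies

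$$h_v(y)\le O(\rho^2)-\tfrac{c_0}{2}\|y-b_v\|^2\qquad(y\in K). \tag{3}$$

Fix $a\in\Sigma_0$. In the plane, we choose it by the next lemma.

**Lemma 1.** *Let $d=2$. Almost every $a\in\Sigma_0$ has this property: if $b\in\Sigma\setminus\{a\}$ and $a\in T_b$, then the curvature at $b$ is nonzero and $T_b$ is tangent to $\Sigma$ only at $b$. For such $a$, there are finitely many such $b$.*

*Proof.* Consider a zero of the $C^1$ function $F(b,a)=\langle\nu(b),a-b\rangle$ with $b\ne a$. The derivative in $a$ is nonzero, since otherwise $b\in T_a$, contrary to (2). So the nearby zeros form a $C^1$ graph $a=\alpha(b)$.

The derivative of $F$ in $b$ is $\pm\|a-b\|$ times the curvature at $b$. Thus $\alpha'(b)=0$ exactly when this curvature vanishes. Countably many such graphs cover the zeros, and their critical values form a null set [Sard, 1942].

Next, suppose a line is tangent at two distinct points of nonzero curvature. Near each point, the offset of the tangent line is a $C^1$ function of its angle. The derivative of this function is the position of the contact point along the line. The two derivatives differ, so the pair of contact points is isolated. There are therefore countably many such lines, and each meets $\Sigma_0$ in at most two points by (2).

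For any remaining $a$, the points $b$ in question are isolated. By (2) they form a closed subset of the compact set $\Sigma\setminus\Sigma_0$, so there are finitely many. □

Use coordinates $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ with $a=0$ and $\nu(a)$ pointing upward. By (2), there is $c_1>0$ such that $z\le-4c_1$ on $\Sigma\setminus\Sigma_0$. Call a point of $\mathcal X$ *low* if $z\le-c_1$.

Let $U\subset\mathcal X$ be a small open ball about $a$, of radius less than $c_1/2$. In $U$, the class $K$ is given by $z\le g(u)$, where $g$ is strongly concave and $\nabla g(0)=0$. Every segment from a low point to $U$ rises at an angle bounded below independently of $U$.

We fix a large constant $\Lambda$, then take $U$ sufficiently small, and then assume that $\delta$ is sufficiently small. The last assumption is harmless because $M\ge1$.

The *core* $Z_v$ of a node $v$ consists of the points $x\in U$ that, for every far ancestor $w$, lie on the side of $h_w$ leading to $v$ and satisfy $|h_w(x)|>\Lambda\rho$. Cores are convex. A node is *active* if its core is nonempty and its path takes the inner child at every near ancestor. Let $N(D)$ be the number of active nodes of depth at most $D$.

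### 3.2 Small Error Requires Many Active Nodes

**Lemma 2.** *There is $c_2>0$ such that $\delta N(D)+M/D\ge c_2$ for every integer $D\ge1$.*

*Proof.* Fix a small ball $B\subset\mathbb R^{d-1}$ about $0$. Put

$$\eta=\max\{\rho^2,\ 2^{d+1}\epsilon|\mathcal X|/|B|\},\qquad S=\{(u,z):u\in B,\ 0<z-g(u)\le\eta\}.$$

Then $S\subset U\setminus K$ and $|S|=|B|\eta$. Write $N=N(D)$. Follow each $x\in S$ down the tree, and stop at the first of the four events below. Every node visited is active, because $x$ lies in its core. We bound the volume stopped by each event.

*(i) The node $v$ is near and $h_v(x)\ge0$.* Apply (3) to the point of $\Sigma$ below $x$. It shows that $x$ is within $O(\sqrt\eta)$ of $b_v$. The total volume is $O(N\eta^{(d+1)/2})$.

*(ii) The node $v$ is far and $|h_v(x)|\le\Lambda\rho$.* The hyperplane contains the low point $p_v$ and passes within $\Lambda\rho$ of $x\in U$. So the horizontal component of $\nabla h_v$ is bounded below independently of $U$. Since $\nabla g$ is small, each function $u\mapsto h_v(u,g(u)+t)$ has derivative bounded below in the direction of that component. The total volume is $O(N\rho\eta)$.

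*(iii) The node $v$ is a leaf.* If its label is positive, it misclassifies all of $C_v\cap S$. If its label is negative, it misclassifies $C_v\cap K$. In that case fix $x'\in C_v\cap S$. By strong concavity, $(x+x')/2\in K$ whenever the horizontal distance between $x\in S$ and $x'$ exceeds a constant times $\sqrt\eta$. Since $C_v$ is convex,

$$|C_v\cap S|\le2^d|C_v\cap K|+O(\eta^{(d+1)/2}).$$

The total volume is at most $2^d\epsilon|\mathcal X|+O(N\eta^{(d+1)/2})$.

*(iv) The node $v$ has depth $D$.* We claim that $C_v$ contains a low point. Let $p$ be the anchor of the last far ancestor of $v$. If there is none, let $p$ be any point of $\Sigma\setminus\Sigma_0$. The point $m=(p+x)/2$ is low. By convexity, it satisfies the constraints of all ancestors up to and including the last far one.

Every later ancestor $w$ is near and imposes $h_w\le0$. The points $p$ and $x$ are within $\eta$ of two points of $K$ that are at least $3c_1$ apart. One of these is at distance at least $c_1$ from $b_w$. So (3) gives $h_w(m)\le O(\eta)-c_0c_1^2/4<0$, which proves the claim.

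Along any ray from $m$, the function $z-g(u)$ increases within $U$ at a rate bounded below. So the ray meets $S$ in length $O(\eta)$, at distance at least $c_1/2$ from $m$. The cell $C_v$ contains the segment from $m$ to each of its points. Polar coordinates about $m$ now give

$$|C_v\cap S|=O(\eta|C_v|).$$

By Markov's inequality, the cells of depth $D$ have total volume at most $|\mathcal X|M/D$. The total volume for this event is $O(\eta M/D)$.

Add the four bounds. Since $2^d\epsilon|\mathcal X|\le|S|/2$, we obtain

$$|B|/2\le O\big(N\eta^{(d-1)/2}+N\rho+M/D\big).$$

Finally, $\eta^{(d-1)/2}=O(\delta)$. □

### 3.3 Counting Active Nodes

Call an active node $v$ a *fork* if both its children are active. A fork is far, and by convexity $h_v$ vanishes somewhere in $Z_v$. The key fact in the plane is that forks cannot spread through the tree.

**Lemma 3.** *If $d=2$, all forks lie on $O(1)$ paths from the root.*

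*Proof.* Let $\beta_1,\dots,\beta_n$ be the points other than $a$ whose tangents pass through $a$. Write $o(1)$ for a quantity that tends to zero with $\rho$ and the radius of $U$, uniformly over trees. The tangent at the host of a fork passes within $o(1)$ of $a$. By compactness, this host is within $o(1)$ of some $\beta_i$.

Fix $\beta=\beta_i$. We find a point $q$ such that, for every fork $v$ hosted near $\beta$, the point $q$ lies strictly on $v$'s side of every far ancestor. All these forks then lie on one path, which follows $q$ at far nodes and takes the inner child at near nodes.

Parametrize $\Sigma$ by arc length as $\gamma$, with $\gamma(0)=\beta$ and $\gamma'(0)$ pointing toward $a$. Fix a small $s_1>0$ such that the curvature is bounded away from zero on $[-s_1,s_1]$. By Lemma 1 and compactness, there is $\theta>0$ with this property: if $T_b$ passes within $\theta$ of both $\beta$ and $a$, then $b\in\gamma([-s_1,s_1])$. Set $q=\gamma(s)$, where $0<s<s_1$ is a constant much smaller than $\theta$.

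Let $v$ be a fork with host $\gamma(t)$, where $t=o(1)$. Choose $x\in Z_v$ with $h_v(x)=0$. Let $w$ be a far ancestor, and let $f=\pm h_w$ be positive on the side leading to $v$. Then

$$f(p_v)\ge0,\qquad f(x)>\Lambda\rho. \tag{4}$$

In particular, $f(\beta)\ge-o(1)$ and $f(a)\ge-o(1)$. We must show that $f(q)>0$.

*Case 1: $\max\{f(\beta),f(a)\}\ge\theta/2$.* With $\lambda=s/\|a-\beta\|\le1/2$, we have $q=(1-\lambda)\beta+\lambda a+O(s^2)$. Hence

$$f(q)\ge\lambda\theta/2-O(s^2)-o(1)>0.$$

*Case 2: both values are below $\theta/2$.* Then $T_{b_w}$ passes within $\theta$ of $\beta$ and $a$, so $b_w=\gamma(t')$ with $|t'|\le s_1$. Let $\mathbf n$ be the unit normal at $\gamma(t')$ pointing toward the center of curvature. Choose $\tilde f=\pm f$ so that $\|\nabla\tilde f-\mathbf n\|\le\rho$. As in (3), there is $c_3>0$ such that

$$\tilde f(\gamma(\tau))\ge c_3(\tau-t')^2-O(\rho^2)\qquad(|\tau|\le s_1). \tag{5}$$

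The point $x$ is within $O(\rho)$ of $\gamma(t)+L\gamma'(t)$, where $L=\|a-\beta\|+o(1)$. Also $\langle\mathbf n,\gamma(t)-\gamma(t')\rangle=O((t-t')^2)$, while $\langle\mathbf n,\gamma'(t)\rangle$ has the sign and order of $t-t'$. Since $s_1$ is small,

$$\tilde f(x)=\mu\,(t-t')+O(\rho), \tag{6}$$

where $\mu$ lies between two positive constants. The constants in (5) and (6) do not depend on $\Lambda$ or $U$.

Suppose $f=-\tilde f$. Then (4) gives $\tilde f(\gamma(t))\le\rho^2$, so $t-t'=O(\rho)$ by (5). Now (6) gives $f(x)=O(\rho)$, which contradicts (4) for large $\Lambda$.

Hence $f=\tilde f$. Then (4) and (6) give $t'<t$, so $s-t'\ge s/2$. By (5), $f(q)>0$. □

*Proof of Theorem 1.* Take $D=\lceil2M/c_2\rceil=O(M)$. Lemma 2 gives $N(D)\ge c_2/(2\delta)$, so it remains to bound $N(D)$ from above.

(a) Every binary tree has $N(D)<2^{D+1}$.

(b) By Lemma 3 there are $O(D)$ forks of depth less than $D$. Each level up to $D$ therefore has $O(D)$ active nodes, and $N(D)=O(D^2)$.

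(c) Here (3) holds for every node, with a suitable constant, when $y$ ranges over the body that carries its host. So a far node hosted on the body containing $a$ has $h_v<0$ on $U$, and is not a fork.

Suppose a path takes the outer child at a fork $w$. Let $v$ be a later node on the path, hosted on the same body. Then $h_w(b_v)\ge-\rho^2$, and (3) gives $\|b_v-b_w\|=O(\rho)$. By (1), $|h_v-h_w|=O(\rho)$ on $\mathcal X$. Since $h_w>\Lambda\rho$ on $Z_v$, we have $h_v>0$ there, and $v$ is not a fork.

Thus a path takes the outer child at no more than $k-1$ forks. An active node is determined by its depth and the depths of these forks. This gives $N(D)\le(D+1)^k$, as in the usual count for trees of bounded rank [Ehrenfeucht and Haussler, 1989]. □

Theorem 1 also holds for any sample density bounded below on $\mathcal X$. Under such a density, the error and the mean depth are at least constant multiples of their values under the uniform distribution.

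## 4 Examples

We now show that parts (a) and (b) of Theorem 1 are sharp, even for worst-case depth.

### 4.1 Two Discs

**Theorem 2.** *Let $K$ be the union of the unit discs $K_1$ and $K_2$ centered at $(-2,0)$ and $(2,0)$. For every $n\ge2$, there is a $0$-local tree of depth $O(n)$ and error $O(n^{-4})$.*

*Proof.* The tangents of each disc will cut the other disc into short arcs. Write $e(\theta)=(\cos\theta,\sin\theta)$. For $0\le j\le n$, put $\omega_j=\pi(1-j/n)$, and define $\theta_j\in[\pi/3,\pi/2]$ by $4\cos\theta_j=1+\cos\omega_j$. Let

$$h_j(x)=\langle e(\theta_j),\,x+(2,0)\rangle-1,\qquad \bar h_j(x)=h_j(-x).$$

These lines are tangent to $K_1$ at $b_j=(-2,0)+e(\theta_j)$ and to $K_2$ at $-b_j$, respectively.

At the point $(2,0)-e(\varphi)$ of $\partial K_2$, we have $h_j=\cos\omega_j-\cos(\varphi-\theta_j)$. So $h_j\le0$ exactly on the arc $J_j=\{|\varphi-\theta_j|\le\omega_j\}$. Because

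$$|d\theta/d\omega|=\frac{\sin\omega}{4\sin\theta}<1,$$

these arcs are nested, and each is shorter than the previous one by $2\pi/n$. The same statements hold for $\bar h_j$ on $\partial K_1$.

Test $h_1,\bar h_1,\dots,h_{n-1},\bar h_{n-1},h_n$ in order, always continuing in the inner child. Since $\theta_j\in J_i$ for $i\le j$, each host lies in the cell it splits. We obtain $2n$ cells. Each misses the interior of one disc. It meets the circle of the other disc $K'$ in $O(n)$ arcs of total length at most $2\pi/n$.

Label a cell negative if it also misses the interior of $K'$. Otherwise divide its arcs into $O(n)$ subarcs of length at most $n^{-2}$. Test the tangents at all their endpoints in sequence. Label each outer child negative and the last inner child positive.

A misclassified point $x$ lies outside $K'$ and on the inner side of all these tangents. Join $x$ to an interior point of $K'$ in the same cell. The segment crosses one of the subarcs, and $x$ is on the outer side of the tangent at the crossing. Hence $x$ lies in the triangle bounded by the chord and the two end tangents of that subarc. There are $O(n^2)$ such triangles in all, each of area $O(n^{-6})$. □

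One disc requires $M=\Omega(\epsilon^{-1/2})$ by Theorem 1(c). Adding a second disc therefore makes classification asymptotically faster.

### 4.2 A Fast Region in Dimension Three and Higher

**Theorem 3.** *For every $d\ge3$ and every $\mathcal X$, there is a region $K$ with the following property. For each $\epsilon\in(0,1/2)$, some $0$-local tree has depth $O(\log(1/\epsilon))$ and error at most $\epsilon$.*

We first show that it suffices to cut space into thin needles. We then build a surface whose tangents make these cuts. Its nested flat pieces follow the idea of Whitney's example of a function with many critical values [Whitney, 1935].

**Lemma 4.** *Let $K$ be any region. Suppose each leaf cell of a $0$-local tree lies within distance $w\le1/2$ of some line. Then adding $O(\log(1/w))$ levels gives a $0$-local tree with error $O(w^{1/(2d)})$.*

*Proof.* Put $\lambda=w^{1/(2d)}$. Let $C$ be a leaf cell of positive volume. Let $e_1,e_2\in C$ have the least and greatest coordinates along its line.

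For $y\in\operatorname{int}C$, consider the segment $J_y=(1-\lambda)[e_1,e_2]+\lambda y$. These segments are parallel and lie in $\operatorname{int}C$. Their projections along their common direction fill a set of measure $\Omega(\lambda^{d-1}|C|)$.

Call $b\in\Sigma\cap\operatorname{int}C$ *bad* if the sine of the angle between this direction and $T_b$ is less than $\sqrt w=\lambda^d$. The bad points project to a set of measure at most $\lambda^d\operatorname{area}(\Sigma\cap\operatorname{int}C)$. If every $J_y$ contains a bad point, it follows that $|C|=O(\lambda\operatorname{area}(\Sigma\cap\operatorname{int}C))$. Such cells have total volume $O(\lambda)$, and we label them arbitrarily.

Otherwise choose a segment $J=J_y$ without bad points. Since $\Sigma$ is compact and $C^2$, consecutive crossings of $J$ with $\Sigma$ are $\Omega(\sqrt w)$ apart. Perform a binary search on these crossings, using their tangent hyperplanes. Each hyperplane meets $J$ only at its host, so the search is $0$-local. Give each new leaf the true label of its part of $J$.

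Consider the points of $C$ whose coordinate along the line is outside the range of $J$. They have volume at most $d\lambda|C|$, by convexity. Every other $x\in C$ is within $2w$ of some $x'\in J$. If $x'$ is farther than $2\sqrt w$ from $\Sigma$, it is farther than $2w$ from every new hyperplane. Then $x$ has the same leaf and the same true label as $x'$. So all remaining errors lie within $O(\sqrt w)$ of $\Sigma$. □

Next we work in a plane with coordinates $(t,z)$. Let $W=\{(\xi,\zeta):0\le\zeta\le\xi\}$. A convex set $P$ is a *wedge of opening $s$ and reach $r$* if, in coordinates

$$\xi=\pm\frac{t-t_0}{r},\qquad \zeta=\frac{z-\ell(t)}{sr} \tag{7}$$

with $\ell$ affine, it satisfies $W\cap\{\xi\le1\}\subseteq P\subseteq W$. We call $(t_0,\ell(t_0))$ its *apex* and $\ell$ its *floor*.

**Lemma 5.** *There are an integer $q$ and a finite tree of non-vertical lines that cuts $W$ into wedges of reach $1/(8q)$ and opening at most $1/(16q)$, such that:*

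1. *Every apex has $0\le\xi\le1/2$, and every line meets the cell it splits at a point in this range.*
2. *At most $2q$ wedges share an apex abscissa, and distinct apex abscissae differ by more than $1/(2q)$.*

*Proof.* Draw the concave polygonal arc from $(0,0)$ to $(1/2,0)$ whose $33$ edges have equal horizontal length and slopes $1,15/16,\dots,-1$. Its first edge lies on the boundary of $W$. Cut along the lines of the other edges in order, continuing below each line. Each cut removes a wedge of opening $1/16$, with apex at a vertex of the arc. The polygon under the arc remains.

Cut this polygon into thin trapezoids by horizontal lines, including those through its vertices. The arc has a horizontal edge, so the widths of the trapezoids are bounded below. Cut each trapezoid from its lower left corner to its upper right corner. The two triangles are wedges with these corners as apexes. Their openings are at most $1/16$ if the trapezoids are thin enough.

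All apexes lie on the arc, and each abscissa occurs at most twice. Take $q$ so large that every piece has reach $1/(8q)$ and distinct abscissae differ by more than $1/(2q)$. Finally, divide each piece into $q$ wedges of equal opening by lines through its apex. □

By (7), Lemma 5 applies to every wedge. Each application reduces the reach and at least halves the ratio of opening to reach.

*Proof of Theorem 3.* Write points as $(t,y,z)$ with $y\in\mathbb R^{d-2}$, and put $u=(t,y)$. Assume that the origin is interior to $\mathcal X$. The lines $z=\pm t$ cut the $(t,z)$-plane into four congruent wedges. We treat one of them, with a small reach $r_0$. The others are treated in rotated coordinates.

Apply Lemma 5 repeatedly, extending every line to a hyperplane in the $y$ directions. A wedge of generation $j$ has depth $O(j)$ and satisfies $s/r=O(2^{-j})$. We construct a graph $z=g(u)$ that hosts these cuts.

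Each wedge receives a cube $Q$ in $u$-space, of half-side $r$, whose center has the abscissa of the apex. When the wedge is processed, $g$ equals its floor $\ell$ on $Q$. We alter $g$ only inside $Q$. To *plant* an affine function $\ell'$ on a small cube, we add $\psi\cdot(\ell'-\ell)$ to $g$. Here $\psi$ is a rescaled copy of a fixed smooth cutoff, equal to $1$ on that cube and supported inside its double.

**Step 1: Hosting the next generation.** Normalize by (7), and center and scale $y$ so that $Q=[-1,1]^{d-1}$. The doubled cubes of the children have side $1/(2q)$. By Lemma 5, they fit with disjoint interiors in $Q\cap\{y_1\le0\}$ if those with equal abscissa are stacked along $y_1$. This step uses $d\ge3$. Plant each child's floor on its cube.

For each cutting line, take the point supplied by Lemma 5. Give these points distinct coordinates $y_1\in(0,1/2)$, and plant the lines on small cubes around them with disjoint doubles. Every cut is now tangent to the graph at a point of the cell it splits.

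In normalized coordinates, this step always adds the same smooth function. Its $C^2$ norm in the original coordinates is therefore $O(s/r)=O(2^{-j})$.

**Step 2: Hosting a division into needles.** Return to the original coordinates, and let $w=2^{-j/d}$. The unused part of $Q$ contains a ball of radius $r/4$ whose center $u_*$ has the abscissa of the apex. Write $v=u-u_*$.

Divide the halfspace $\xi\ge0$ of $u$-space into cones as follows. Determine the signs of the coordinates of $v$, and find the coordinate $v_i$ of largest absolute value. Then locate every ratio $|v_l|/|v_i|$ to within $w$ by bisection. This tree has depth $O(j+1)$ and $n=O(w^{-(d-2)})$ internal nodes. Each node tests a linear form $\phi(v)$ with bounded coefficients.

For the $m$-th node, choose a point of its closed cone with $\phi(v)=0$ and $\|v\|=mr/(8n)$. Around this point, plant $\ell+(s/w)\phi$ on a cube whose side is a small constant times $r/n$. The doubled cubes are disjoint. Since $\phi$ vanishes at the center, the addition has $C^2$ norm

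$$O\Big(\frac sw\cdot\frac nr\Big)=O\big(2^{-j}w^{-(d-1)}\big)=O(2^{-j/d}).$$

The new tangent hyperplanes test the signs of $\phi(v)-(w/s)(z-\ell(t))$. Their hosts lie on the floor $z=\ell(t)$, where these tests agree with the tests $\phi(v)$. So they form a $0$-local tree on the cell of the wedge.

On that cell we have $0\le z-\ell(t)\le O(s)$. Each resulting leaf therefore satisfies the inequalities of its cone up to $O(w)$. The floors have uniformly bounded slopes, and $s=O(w)$. Hence each leaf lies within $O(w)$ of a line.

**Step 3: Closing the surface.** Additions in the same generation have disjoint supports, and their $C^2$ norms are summable over generations. So $g$ converges in $C^2$. Later generations alter it only inside the children's cubes, which leaves all earlier hosts intact.

The graph is flat near its edge, so it can be completed to the $C^2$ boundary of a region of diameter $O(r_0)$. Place the four such regions at distinct points of the subspace $t=z=0$. At three further points of this subspace, add small balls tangent to the three initial cuts. For small $r_0$, the seven components are disjoint and interior to $\mathcal X$. Their union is $K$.

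Given $j$, use the wedge cuts down to generation $j$, then the cuts of Step 2, and then Lemma 4. The resulting tree is $0$-local, with depth $O(j)$ and error $O(2^{-j/(2d^2)})$. □

## 5 Conclusions

For uniform samples and closed $C^2$ boundaries, the smallest mean depth that tangent splits can achieve has order $\epsilon^{-1/4}$ in the plane and $\log(1/\epsilon)$ in every higher dimension. For a fixed number of positively curved convex clusters, the cost is polynomial in $1/\epsilon$, with an exponent that grows with the dimension. Within this model, no rule for selecting hosts or stopping the training avoids these bounds. Proposition 1 shows that splits made only to locate the sample do avoid them.

The surface in Theorem 3 is specially constructed. We leave open whether every closed real-analytic surface in $\mathbb R^3$ requires polynomial depth.

## References

[Arya *et al.*, 2018] S. Arya, G. D. da Fonseca, and D. M. Mount. Approximate polytope membership queries. *SIAM Journal on Computing*, 47(1):1–51, 2018.

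[Cattaneo *et al.*, 2022] M. D. Cattaneo, R. Chandak, and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. arXiv:2210.14429, 2022.

[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

[Ehrenfeucht and Haussler, 1989] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[Gruber, 1993] P. M. Gruber. Aspects of approximation of convex bodies. In *Handbook of Convex Geometry*, pages 319–345. North-Holland, 1993.

[Paterson and Yao, 1990] M. S. Paterson and F. F. Yao. Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete & Computational Geometry*, 5:485–503, 1990.

[Sard, 1942] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48:883–890, 1942.

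[Scott and Nowak, 2006] C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52(4):1335–1353, 2006.

[Tóth, 2005] C. D. Tóth. Binary space partitions: recent developments. In *Combinatorial and Computational Geometry*, MSRI Publications, volume 52, 2005.

[Wang *et al.*, 2015] D. Wang, X. Zhang, M. Fan, and X. Ye. An efficient classifier based on hierarchical mixing linear support vector machines. In *Proceedings of the 24th International Joint Conference on Artificial Intelligence*, 2015.

[Whitney, 1935] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1(4):514–517, 1935.
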